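# Shortage Games on Supply Chain Networks: All Equilibria, Convergence Rates and an Exact Bottleneck Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the shortage game of Sanabria (2026), in which nodes inflate their orders against suppliers that ration pro rata. The network is open, order caps and truthful requirements are positive, and nodes need not have a market of their own. We describe all equilibria by a partial order with at most one element per node, and we give a necessary and sufficient condition for uniqueness. After $n$ sweeps of either monotone iteration, the error in served demand and production is $O(1/n)$ relative to total demand and capacity, uniformly over networks, and this order is sharp. Orders and fill rates converge geometrically in each fixed network, but they can need doubly exponentially many sweeps. For rational data, polynomially many exact arithmetic operations determine which nodes ration. In the Turing model this problem is polynomial-time equivalent to PosSLP, the sign problem for arithmetic circuits. The lower bounds use nodes without a market.

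## 1 Introduction

A firm that expects to receive only part of its order has a reason to ask for more. In a network, its other suppliers see the larger order too, and they may begin to ration customers who were never exposed to the original shock.

Sanabria (2026) models this process as a game. The central result there, Theorem 9, shows that served demand is the same in all equilibria, and that the equilibrium is unique if every node has a market of its own. It also gives one sufficient condition for a node to ration, another for it not to ration, and two monotone iterations that converge to the extreme equilibria.

Three questions remain. First, what are the equilibria when some nodes have no market? This case includes pure producers and transit nodes, and hence the crude-oil network studied in that paper. Second, how fast do the iterations converge? That paper records the absence of a rate as an open point. Third, can one decide exactly who rations? In its experiment, the sufficient condition finds 24 of the 29 bottlenecks in one scenario. We answer all three questions by writing the game as a flow-balance equation with one variable per node.

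### 1.1 Contributions of the Paper

All results assume an open network with positive caps and positive truthful requirements (Assumption 1). They strengthen parts (c)–(f) of Sanabria's Theorem 9.

- **All equilibria.** The equilibrium set is built from finitely many curves, which we call spirals, subject to precedence constraints. Every finite partial order occurs as the precedence order. A reachability test at any one equilibrium decides uniqueness, and a marking rule characterizes the networks with a unique equilibrium for all caps (Theorem 3). If no node supplies itself, every shortage equilibrium is a Nash equilibrium (Proposition 4).
- **Convergence rates.** The error in served demand and production after $n$ sweeps is at most $(\|\alpha\|_1+2\|C\|_1)/(n+1)$, which is sharp up to a factor of 10. Both iterations are eventually geometric. In some networks with $O(k)$ nodes, a fill rate is still wrong by more than $1/4$ after $2^{2^k}$ sweeps (Theorem 5).
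- **An exact bottleneck test.** For rational data, an algorithm with polynomially many unit-cost arithmetic operations finds the nodes that ration in every equilibrium, those that ration in some equilibrium, and the precedence order. Deciding whether a node rations is PosSLP-hard, even in three-tier networks with a unique equilibrium (Theorem 6).

### 1.2 Literature Review

The paper is related to work on rationing, on the structure of clearing equilibria, and on the computation of fixed points.

Cachon and Lariviere (1999) analyze order inflation at a single supplier, and Moulin and Sethuraman (2013) study proportional rationing in bipartite networks. The game, the existence of extreme equilibria, and the invariance of served demand are due to Sanabria (2026).

For piecewise-linear clearing models of the type of Eisenberg and Noe (2001), Massai, Como and Fagnani (2022) characterize uniqueness and construct all equilibria. Besting, Hoefer and Huth (2026) compute least clearing states for monotone piecewise-linear payments. Our representation follows the idea of the rotation poset of Irving and Leather (1986), which Karzanov (2024) develops for fractional stable assignments. In the shortage game each link flow is a product of two unknowns, so the counterpart of a rotation is a curve.

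Chen and Daskalakis (2026) and Fan and Kim (2026) find approximate fixed points of $\ell_1$-nonexpansive maps in polynomial time. Our balance equation is such a problem, so their algorithms return a point at which flows nearly balance. Such a point need not identify the bottlenecks. In Theorem 5(c), the imbalance is doubly exponentially small while a fill rate is far from its equilibrium value. Wang (2026) proves an $O(1/n)$ rate for Sinkhorn scaling, a related iteration without caps.

PosSLP was introduced by Allender et al. (2009), and Etessami and Yannakakis (2010) connected it to equilibrium computation. We borrow the following techniques:

- active-set methods for Z-functions (Chandrasekaran 1970; Tamir 1974);
- entrywise perturbation bounds for Markov chains (O'Cinneide 1993);
- Newton's method combined with separation bounds (Allender et al. 2009);
- multiplication of very small signals by one curved gate (Miltzow and Schmiermann 2021).

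Section 2 sets up the balance equation. Section 3 describes the equilibria, Section 4 gives the rates, and Section 5 gives the exact test. Section 6 concludes. Proofs are in the appendices.

## 2 Model

There are $N$ nodes. Node $j$ has an own-market requirement $\alpha_j$ and chooses an order $x_j\in[0,C_j]$. It requests the share $p_{ij}$ of this order from node $i$ and produces the share $1-\varsigma_j$ itself, where $\varsigma_j=\sum_ip_{ij}$. Its requirement is $\lambda_j(x)=\alpha_j+\sum_kp_{jk}x_k$, of which it delivers a fraction $\psi_j$. Its receipts are $x_j\Psi_j$, where $\Psi_j=1-\varsigma_j+\sum_ip_{ij}\psi_i$.

The truthful orders $q$ solve $q=\lambda(q)\wedge C$. The set $U=\{j:\lambda_j(q)>C_j\}$ contains the physical bottlenecks.

**Assumption 1.** $P=[p_{ij}]\ge0$, $\varsigma_j\le1$ for all $j$, $\rho(P)<1$, $\alpha\ge0$, $C>0$ and $\lambda(q)>0$.

**Definition 1** (Sanabria 2026). A pair $(x,\psi)\in[0,C]\times[0,1]^N$ is a *shortage equilibrium* if, for every $j$:

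- (SE1) $\psi_j\lambda_j(x)=\min\{\lambda_j(x),x_j\Psi_j\}$;
- (SE2) $x_j\Psi_j\le\lambda_j(x)$, with equality if $x_j<C_j$.

Node $j$ *rations* if $\psi_j<1$, and it is *unhedged* if $\lambda_j(x)>C_j$. We use two results of Sanabria (2026, Theorems 7(a) and 9(f)). First, every equilibrium has $x\ge q$. Second, the sweep

$$x_j\leftarrow\min\{C_j,\lambda_j/\Psi_j\},\qquad\psi_j\leftarrow\min\{1,C_j\Psi_j/\lambda_j\}\tag{1}$$

converges monotonically from $(q,\mathbf 1)$ to the least equilibrium, and from $(C,\mathbf 0)$ to the greatest. Here "greater" means higher orders and lower fill rates, and $\lambda_j/0=\infty$. We call these the *rising* and *falling* iterations.

**The balance equation.** Put $a_{ij}=p_{ij}C_j$, $\beta_j=(1-\varsigma_j)C_j$ and $\xi_j=x_j/C_j$. There is a *link* from supplier $i$ to customer $j$ if $a_{ij}>0$. Node $j$ is a *producer* if $\beta_j>0$ and a *market node* if $\alpha_j>0$. Define

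$$\lambda_j=\alpha_j+\sum_ka_{jk}\xi_k,\qquad\mu_j=\beta_j+\sum_ia_{ij}\psi_i,\qquad e_j=\psi_j\lambda_j-\xi_j\mu_j.$$

The *deficit* $e_j$ is deliveries minus receipts. A *state* $y\in[-1,1]^N$ specifies

$$\xi_j=1+\min\{y_j,0\},\qquad\psi_j=1-\max\{y_j,0\}.$$

Thus $y_j<0$ means that $j$ orders below its cap, and $y_j>0$ means that it rations.

**Lemma 1** (States). *For substochastic $P$, $\alpha\ge0$ and $C>0$, Assumption 1 holds if and only if every node can be reached along links from a producer and can reach a market node. Under Assumption 1, the set of equilibria is $\mathcal E=\{y\in[-1,1]^N:e(y)=0\}$.*

We may therefore specify a network by $(\alpha,\beta,a)$, with $C_j=\beta_j+\sum_ia_{ij}$. A network is *three-tier* if its nodes fall into three groups and every link goes from an earlier group to a later one. Sanabria also permits zero caps. Remark 1 in Appendix A reduces the equilibria of that case to ours.

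## 3 The Set of Equilibria

A node that is short raises its orders if it can, and rations otherwise. For a set $R$ of nodes at their caps, the graph $G(R)$ records where a shortage goes next. Its vertices are the nodes and an *exit*.

- A node $j\notin R$ has arcs to its suppliers, and to the exit if $\beta_j>0$.
- A node $j\in R$ has arcs to its customers, and to the exit if $\alpha_j>0$.

Loops are omitted. A set of nodes is *closed* if no arc leaves it. A *trap* of $R$ is a minimal nonempty closed set. Traps are strongly connected and pairwise disjoint, and $R$ has no trap exactly when every node reaches the exit.

Write $\{y\ge0\}$ for $\{j:y_j\ge0\}$, and similarly $\{y>0\}$. Let $B_R$ be the set of states that are nonnegative on $R$ and nonpositive off $R$.

**Lemma 2** (Spirals). *Under Assumption 1, let $y\in\mathcal E$ and let $K$ be a trap of $R=\{y\ge0\}$. There is a continuous path $\gamma:[0,1]\to\mathcal E\cap B_R$ with $\gamma(0)=y$, along which the coordinates in $K$ increase strictly and the others are constant. It ends when a node of $K\setminus R$ reaches its cap, and it contains every equilibrium between its endpoints.*

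We call $\gamma$ the *spiral* of $K$. Start at the least equilibrium $y^0$. While $\{y^{k-1}\ge0\}$ has a trap, choose one, call it $K_k$, and follow its spiral $\gamma_k$ to the endpoint $y^k$. Let $\prec$ be the transitive closure of the relation "$k<l$ and $K_k\cap K_l\ne\emptyset$".

**Theorem 3** (All equilibria). *Under Assumption 1:*

(a) *Uniqueness.* An equilibrium $y$ is the greatest if and only if $\{y\ge0\}$ has no trap. It is the least if and only if $\{y>0\}$ has no trap. It is the only equilibrium if and only if both conditions hold.

(b) *Representation.* The construction above stops at the greatest equilibrium after
$$r\le\min\big\{\#\{j:\alpha_j=0\},\ \#\{j:\varsigma_j=1\}\big\}$$
spirals. The map
$$y(t)=y^0+\sum_{k=1}^r\big(\gamma_k(t_k)-\gamma_k(0)\big)$$
is a homeomorphism and an order isomorphism from
$$\mathcal T=\{t\in[0,1]^r:\ t_k=1\text{ whenever }k\prec l\text{ and }t_l>0\}$$
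onto $\mathcal E$.

(c) *Universality.* Every finite partial order arises as $\prec$ in a three-tier network.

(d) *Uniqueness for all caps.* Repeatedly mark any node that has own production or a marked supplier, and also has a market or a marked customer. A marked node has the same order and fill rate in all equilibria. For fixed $P$ and $\alpha$, the equilibrium is unique for every $C>0$ if and only if all nodes get marked.

When $\alpha>0$, part (b) gives $r=0$, which is the uniqueness statement of Sanabria's Theorem 9(d). Uniqueness also holds whenever every node has some own production.

**Example 1** (One spiral). Let $\beta_1=1$, $a_{12}=3$ and $\alpha_2=1+\delta$, with all other data zero. For $\delta=0$, the set $\{1,2\}$ is a trap of $R=\{1\}$. The equilibria form the curve $x_1=\psi_2=1$, $x_2\psi_1=1$, $1\le x_2\le3$.

The next result removes the hypothesis $\alpha>0$ from one direction of Sanabria's Proposition 10.

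**Proposition 4** (Nash property). *Let Assumption 1 hold and let $p_{jj}=0$ for all $j$. Suppose that fill rates are given by any solution of (SE1), and that each node's payoff is single-peaked in its receipts with peak at its requirement. Then every shortage equilibrium is a Nash equilibrium.*

The converse fails: $x=0$ is a Nash equilibrium in Example 1.

## 4 Convergence of the Iterations

Let $(x^n,\psi^n)$ be the rising or the falling iteration, with limit $(x^*,\psi^*)$. Define

$$E_n=\sum_j\alpha_j|\psi_j^n-\psi_j^*|+\sum_j(1-\varsigma_j)|x_j^n-x_j^*|,\qquad W=\|\alpha\|_1+2\|C\|_1.$$

Thus $E_n$ is the error in served demand plus the error in own production, summed over the nodes.

**Theorem 5** (Rates). *Under Assumption 1:*

(a) *Uniform rate.* $E_n$ is nonincreasing, equals $\sum_j|e_j(x^n,\psi^n)|$, and satisfies $\sum_{n\ge0}E_n\le W$. Hence
$$E_n\le\frac{W}{n+1}.$$
For every $n$ there is a two-node network whose rising iteration has $E_n\ge W/(10(n+1))$.

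(b) *Geometric rate.* In each network, both iterations converge geometrically in all coordinates. The constants depend on the network.

(c) *Slow fill rates.* For every $k\ge2$ there is a three-tier network with $O(k)$ nodes, data of $O(k\log k)$ bits each, and a unique equilibrium, in which some fill rate is more than $1/4$ above its equilibrium value after $2^{2^k}$ sweeps of the rising iteration.

The bound in (a) does not involve the number of nodes, the sourcing shares or $\rho(P)$. Part (c) shows that the sweeps do not give an efficient bottleneck test.

## 5 An Exact Test for Strategic Bottlenecks

Let the data be rational, with total bit length $L$. An *arithmetic operation* is an exact addition, subtraction, multiplication, division or comparison. Each is charged one unit, whatever the size of the numbers.

PosSLP asks whether the integer computed from the constant 1 by a given straight-line program over $+,-,\times$ is positive. It is not known to be solvable in polynomial time.

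Algorithm 1 enlarges the set of rationing nodes in rounds, in the manner of the fictitious default algorithm of Eisenberg and Noe (2001).

**Algorithm 1** (Exact bottleneck test).

*Procedure* $\mathrm{Solve}(R)$:

1. Let $A$ be the complement of $R$.
2. Find the state $y\in B_R$ with $y_A=0$ and $e_j(y)=0$ for all $j\notin A$.
3. If some $j\in A$ has $e_j(y)<0$, remove all such nodes from $A$ and go to line 2. Otherwise return $y$.

*Main loop*, starting from $R=\emptyset$:

4. Set $z\leftarrow\mathrm{Solve}(R)$. If some $e_j(z)>0$, add all such nodes to $R$ and repeat this line. Otherwise report $z$ as the least equilibrium.
5. Set $R\leftarrow\{z\ge0\}$. If $R$ has no trap, report $z$ as the greatest equilibrium and stop. Otherwise record the traps, set $z\leftarrow\mathrm{Solve}(R)$, and repeat this line.

The solutions in line 2 may be irrational. Appendix D shows how to approximate them and how to determine all the required signs exactly.

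**Theorem 6** (Exact test). *Under Assumption 1 with rational data:*

(a) *Algorithm.* Algorithm 1 can be carried out with $\mathrm{poly}(L)$ arithmetic operations. It determines which nodes ration, and which are unhedged, in every equilibrium and in some equilibrium. It also determines $K_1,\dots,K_r$, and hence $\prec$ and whether the equilibrium is unique. With $\mathrm{poly}(L,k)$ operations it approximates $y^0,\dots,y^r$ within $2^{-2^k}$.

(b) *Hardness.* From an instance of PosSLP one can construct, in polynomial time, a three-tier network with a unique equilibrium and a node $\mathsf o\notin U$ such that $\psi_{\mathsf o}<1/2$ if the answer is yes and $\psi_{\mathsf o}=1$ if it is no.

(c) *Equivalence.* Deciding whether a given node rations in every equilibrium is equivalent to PosSLP under polynomial-time Turing reductions.

By (b), even approximating the equilibrium fill rates within $1/4$ is PosSLP-hard.

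**Example 2** (A bottleneck that both earlier conditions miss). Take Example 4.1 of Sanabria (2026) and raise the second cap to 24. Thus $p_{13}=p_{23}=1/2$, $p_{24}=1$, $\alpha=(0,0,20,10)$ and $C=(5,24,50,10)$. For node 2, the two conditions of Theorem 9(e) read $70/3>24$ and $35\le24$, so neither applies.

Algorithm 1 finds a deficit at node 1. With $R=\{1\}$ it obtains $x_3=30$ and a deficit at node 2. With $R=\{1,2\}$ it finds a deficit at node 4. It ends with
$$x=(5,\ 24,\ 100/3,\ 10),\qquad\psi=(0.3,\ 0.9,\ 1,\ 0.9).$$
Node 2 therefore rations. The set $\{1,2,4\}$ has no trap, so this equilibrium is unique.

## 6 Conclusion

The balance equation gives three conclusions about the shortage game under Assumption 1.

- **Multiplicity comes from traps.** Orders can rise from one equilibrium to another only where a shortage can reach neither spare production nor a market that rations.
- **Served demand settles faster than fill rates.** Its error has a uniform $O(1/n)$ bound, while a fill rate can need doubly exponentially many sweeps.
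- **Bottlenecks can be identified exactly.** Polynomially many arithmetic operations suffice. A polynomial-time test in the Turing model exists if and only if PosSLP is in P.

The networks in Theorems 5(c) and 6(b) contain nodes without a market. We leave open whether the exact test remains PosSLP-hard when $\alpha>0$.

## References

Allender, E., P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen (2009). On the complexity of numerical analysis. *SIAM Journal on Computing* 38(5).

Basu, S., R. Pollack and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Besting, L., M. Hoefer and L. Huth (2026). Computing Tarski fixed points in financial networks. arXiv:2602.16387.

Cachon, G. P. and M. A. Lariviere (1999). Capacity choice and allocation: strategic behavior and supply chain performance. *Management Science* 45(8).

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods* 3(3).

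Chandrasekaran, R. (1970). A special case of the complementary pivot problem. *Opsearch* 7.

Chen, F. and C. Daskalakis (2026). Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939.

Eisenberg, L. and T. H. Noe (2001). Systemic risk in financial systems. *Management Science* 47(2).

Etessami, K. and M. Yannakakis (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6).

Fan, C. and J. Kim (2026). Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066.

Irving, R. W. and P. Leather (1986). The complexity of counting stable marriages. *SIAM Journal on Computing* 15(3).

Karzanov, A. V. (2024). On stable assignments generated by choice functions of mixed type. arXiv:2401.11556.

Massai, L., G. Como and F. Fagnani (2022). Equilibria and systemic risk in saturated networks. *Mathematics of Operations Research* 47(3).

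Miltzow, T. and R. F. Schmiermann (2021). On classifying continuous constraint satisfaction problems. *Proceedings of FOCS 2021*.

Moulin, H. and J. Sethuraman (2013). The bipartite rationing problem. *Operations Research* 61(5).

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

Sanabria, E. (2026). Supply chain networks: equilibrium, sensitivity, dynamics and shortage games. arXiv:2607.17491, version of November 2026.

Tamir, A. (1974). Minimality and complementarity properties associated with Z-functions and M-functions. *Mathematical Programming* 7.

Wang, G. (2026). Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

For a substochastic matrix, $\rho(P)<1$ holds exactly when every node is reached from a producer. Assume this. A node that reaches a market node has $\lambda_j(q)>0$, by induction along the chain, because $C>0$. The set $Z$ of the other nodes satisfies $q_Z\le\lambda_Z(q)=P_{ZZ}q_Z$, so $\lambda_Z(q)=0$. This proves the first claim.

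In an equilibrium, (SE1) and (SE2) give $e=0$, and $x\ge q$ gives $\lambda>0$. By (SE2), $\xi_j<1$ then implies $\psi_j=1$. So the equilibrium is a state. Conversely, a state with $e=0$ has $\xi_j\mu_j=\psi_j\lambda_j\le\lambda_j$, with equality if $\xi_j<1$. These are (SE1) and (SE2). ∎

**Remark 1** (Zero caps). Suppose Assumption 1 holds with $C\ge0$. Let $Z$ be the set of nodes not reached along links from a producer. It contains every node with $C_j=0$.

In an equilibrium nothing enters $Z$, so nothing leaves it. Hence $Z'=\{j\in Z:\psi_j>0\}$ has no market node. It also contains all its customers, because a customer has $x_k\ge q_k>0$ and so receives a positive flow. Then $q_{Z'}\le\lambda_{Z'}(q)=P_{Z'Z'}q_{Z'}$, which contradicts $\lambda(q)>0$ unless $Z'$ is empty.

Thus $\psi_Z=0$, and (SE2) gives $x_Z=C_Z$. Deleting $Z$ from $(\alpha,\beta,a)$ leaves a network that satisfies Assumption 1 and has the same equilibria in the remaining variables $(\xi,\psi)$.

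### A.2 Cuts and the Jacobian

**Duality.** Reversing all links and exchanging $\alpha$ with $\beta$ exchanges $\xi$ with $\psi$. It replaces $y$ by $-y$, $e$ by $-e$, and $R$ by its complement, and it leaves the graph $G(R)$ unchanged.

**Cuts.** For a set $S$, flows inside $S$ cancel. For arbitrary $(\xi,\psi)$ this gives

$$\Delta_S:=\sum_{j\in S}e_j=\sum_{j\in S}(\alpha_j\psi_j-\beta_j\xi_j)+\sum_{j\in S,\,k\notin S}(a_{jk}\psi_j\xi_k-a_{kj}\psi_k\xi_j).\tag{2}$$

Let $\underline a$ be the smallest positive entry of $(\alpha,\beta,a)$, let $\bar a$ be the sum of all entries, and put $\eta=(\underline a/\bar a)^N$.

**Lemma A.1.**

(i) If $y\ge y'$ on $S$ and $y\le y'$ off $S$, then $\Delta_S(y)\le\Delta_S(y')$, and the inequality holds for each signed term of (2). In particular, $e_j$ is nondecreasing in $y_k$ for $k\ne j$.

(ii) If $K$ is closed in $G(R)$, then on $B_R$ the sum $\Delta_K$ does not depend on $y_K$.

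(iii) Suppose $y\le y'$ agree off $V$, and $e_V(y)\ge0\ge e_V(y')$. Then some $z\in[y,y']$ has $e_V(z)=0$.

(iv) If every $j$ has $y_j=0$ or $e_j(y)=0$, then $\xi,\psi\ge\eta\mathbf 1$.

*Proof.* Parts (i) and (ii) are read off from (2).

For (iii), the set $\{z\in[y,y']:e_V(z)\ge0\}$ is compact and nonempty, and by (i) it is closed under maxima. Let $z$ be its greatest element. If $e_j(z)>0$ for some $j\in V$, maximality forces $z_j=y'_j$. Then $e_j(z)\le e_j(y')\le0$, a contradiction.

For (iv), either $\xi_j=1$ or $\xi_j\mu_j=\lambda_j$. In both cases $\xi_j\ge\lambda_j/\bar a$. Induction along a shortest chain to a market node gives $\xi_j\ge\eta$. The bound on $\psi$ is dual. ∎

**The Jacobian.** On $B_R$, the map $e$ agrees with a polynomial map $e^R$ of degree at most two. It is obtained by setting $(\xi_j,\psi_j)=(1,1-y_j)$ for $j\in R$ and $(\xi_j,\psi_j)=(1+y_j,1)$ otherwise. Let $\nu_j$ denote whichever of $\xi_j,\psi_j$ varies. Then

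$$M(y):=-De^R(y)=\sum_{j\to k\text{ in }G(R)}m_{jk}\,(\mathbf 1_j-\mathbf 1_k)\mathbf 1_j^\top,\tag{3}$$

where $\mathbf 1_j$ is a unit vector and $\mathbf 1_{\rm exit}=0$. The arcs from $j\in R$ have weights $a_{jk}\xi_k$ and $\alpha_j$. The arcs from $j\notin R$ have weights $a_{kj}\psi_k$ and $\beta_j$. Each weight is thus a positive datum, possibly multiplied by one $\nu_k$. Since $e^R$ is quadratic,

$$e^R(y')-e^R(y)=-M\big(\tfrac{y+y'}2\big)(y'-y).\tag{4}$$

We use the all-minors matrix-tree theorem (Chaiken 1982) in the following form. For a set $V$ of nodes, $\det M_{VV}$ is the sum of the weight products over all cycle-free choices of one arc from each node of $V$. Each entry of the adjugate is a polynomial in the weights with nonnegative coefficients and degree less than $|V|$. Consequently, if $\nu>0$ and $V$ contains no trap, then $M_{VV}$ is invertible and $M_{VV}^{-1}\ge0$.

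## Appendix B. Proofs for Section 3

### B.1 Comparing two equilibria

**Lemma B.1.** Let $y,y'\in\mathcal E$ and $S=\{j:y_j<y'_j\}$.

(i) If $j\in S$ and $y_j<0$, then $\beta_j=0$ and all suppliers of $j$ lie in $S$.

(ii) If $j\in S$ and $y'_j>0$, then $\alpha_j=0$ and all customers of $j$ lie in $S$.

(iii) $S$ is closed in $G(\{y\ge0\})$ and in $G(\{y'>0\})$.

(iv) $y\vee y'$ and $y\wedge y'$ are equilibria.

*Proof.* We have $\Delta_S(y)=\Delta_S(y')=0$. By Lemma A.1(i), every term of (2) therefore has the same value at $y$ and at $y'$. All $\xi_j$ and $\psi_j$ are positive by Lemma A.1(iv).

In case (i), $\xi_j<\xi'_j$, and $\psi_k\le\psi'_k$ for $k\notin S$. So $\beta_j=0$ and $a_{kj}=0$ for $k\notin S$. Case (ii) is dual. Part (iii) follows because, on $S$, $y_j\ge0$ implies $y'_j>0$.

For (iv), Lemma A.1(i) gives $e(y\vee y')\ge0$. The sum of these deficits is $\sum_j(\alpha_j\psi_j-\beta_j\xi_j)$. By (i) and (ii) it has the same value as at $y$, namely zero. The argument for the minimum is dual. ∎

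### B.2 Proof of Lemma 2

Freeze the coordinates outside $K$. Wherever $\nu>0$, the matrix $M_{KK}$ is irreducible, has nonpositive off-diagonal entries, and has zero column sums. Its kernel is therefore spanned by a positive vector $\pi$ with sum one, which depends smoothly on the point. Extend $\pi$ by zero. Since $K$ is closed, $M\pi=0$.

Solve $\dot\gamma=\pi(\gamma)$ from $y$. Then $e^R(\gamma)=0$ along the solution. While $\gamma\in B_R$ it is an equilibrium, so $\nu\ge\eta\mathbf 1$ and the solution continues. The sum of its coordinates grows at unit rate. Hence a coordinate in $K\setminus R$ reaches zero at a finite positive time. Stop at the first such time and rescale time to $[0,1]$.

Let $y'$ be an equilibrium between the endpoints. Choose $t$ such that $\gamma(t)$ and $y'$ have the same coordinate sum. By (4), their difference is a multiple of the vector $\pi$ at their midpoint. Its sum is zero, so the difference is zero. ∎

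### B.3 Proof of Theorem 3

**(a)** If $\{y\ge0\}$ has a trap, Lemma 2 gives a greater equilibrium. If $y$ is not the greatest, Lemma B.1(iii) gives a nonempty closed set, which contains a trap. The statement about the least equilibrium is dual.

**(b)** *Number of spirals.* Each spiral raises some coordinate $y_j$ from a negative value to zero. This node has $\beta_j=0$, and it cannot play this role twice. So $r\le\#\{j:\varsigma_j=1\}$, and $y^r$ is the greatest equilibrium by (a).

Next, we claim that each $K_k$ contains a node with $y_j^{k-1}=0$. Such a node has $\alpha_j=0$ and leaves zero permanently, so the claim gives the other bound.

Suppose the claim fails. Let $l<k$ be the last index with $K_l\cap K_k\ne\emptyset$, or $l=0$ if there is none. Then $y^l=y^{k-1}$ on $K_k$, so $K_k$ is a trap of $\{y^l>0\}$. For $l=0$ this contradicts (a). For $l>0$, the set $K_l$ is also a trap of $\{y^l>0\}$, and hence $K_l=K_k$. But $K_l$ contains a node with $y^l_j=0$, a contradiction.

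*Every equilibrium is represented.* Let $y\in\mathcal E$. By Lemmas B.1(iv) and 2,

$$(y\vee y^{k-1})\wedge y^k=\gamma_k(t_k)\tag{5}$$

for a unique $t_k$. Since $y^0\le y\le y^r$, telescoping in each coordinate gives $y=y(t)$.

Suppose $k<l$, $j\in K_k\cap K_l$ and $t_l>0$. Then $y_j>y_j^{l-1}\ge y_j^k$, so $t_k=1$. Hence $t\in\mathcal T$.

*Every $t\in\mathcal T$ gives an equilibrium.* Fix a node $j$. The spirals whose traps contain $j$ form a chain under $\prec$, and on this chain $t$ has the form $(1,\dots,1,s,0,\dots,0)$. Therefore $\xi_j(y(t))$ equals $\xi_j(y^0)$ plus the sum of the increments of $\xi_j$ along the paths $\gamma_k|_{[0,t_k]}$. The same holds for $\psi_j$.

A spiral that changes the order of a customer of $j$ has $j$ in its trap, because traps are closed. So does a spiral that changes the fill rate of a supplier of $j$. Thus $e_j(y(t))$ depends only on those $t_k$ with $j\in K_k$. These coordinates agree with those of a vector $t'=(1,\dots,1,s,0,\dots,0)\in[0,1]^r$. The point $y(t')$ lies on one of the spirals, so $e_j(y(t))=e_j(y(t'))=0$.

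The chain form also shows that (5) recovers $t$ from $y(t)$. Both maps are continuous and order preserving.

**(c)** Let a finite partial order $\prec$ be given. Create nodes $\mathsf s_k,\mathsf r_k$ for each element $k$, and a node $\mathsf m_{kl}$ for each pair $k\prec l$. Add the links $\mathsf s_k\to\mathsf r_k$ and $\mathsf s_k\to\mathsf m_{kl}\to\mathsf r_l$, all with $a=2$. Let $\beta(\mathsf s_k)$ be the number of links out of $\mathsf s_k$, and let $\alpha(\mathsf r_k)$ be the number of links into $\mathsf r_k$. All other data are zero.

Take $\psi=\mathbf 1$, with $\xi=1$ at the nodes $\mathsf s_k$ and $\xi=1/2$ elsewhere. Every link carries one unit, so this is an equilibrium. No node rations, so it is the least one by (a) and Lemma 1.

Process the elements in a linear extension of $\prec$. At the turn of $k$, the set

$$K_k=\{\mathsf s_k,\mathsf r_k\}\cup\{\mathsf m_{kl}:k\prec l\}\cup\{\mathsf m_{lk}:l\prec k\}$$

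is a trap. Its spiral, with parameter $s\in[1,2]$, has $\xi=s/2$ at $\mathsf r_k$ and the $\mathsf m_{kl}$, and $\psi=1/s$ at $\mathsf s_k$ and the $\mathsf m_{lk}$. Every link still carries one unit.

At the end all nodes are at their caps, and no trap remains. Two distinct sets $K_k,K_l$ meet exactly when $k$ and $l$ are comparable.

**(d)** Let $S$ be as in Lemma B.1, and suppose $j$ is the first node of $S$ to be marked. It has own production or a supplier outside $S$, so $y_j\ge0$. It has a market or a customer outside $S$, so $y'_j\le0$. This contradicts $j\in S$. Hence marked nodes have the same values in all equilibria.

Conversely, suppose the set $S$ of unmarked nodes is nonempty. Let $R\subseteq S$ consist of those with no market and no marked customer. Each node of $S\setminus R$ has no production and no marked supplier. So $S$ is closed in $G(R)$.

Put $x=(I-P)^{-1}\alpha>0$. Choose $C=x$ on $R$ and $C=2x$ elsewhere. Then $(x,\mathbf 1)$ is an equilibrium with $\{y\ge0\}=R$, and by (a) it is not the greatest. ∎

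### B.4 Proof of Proposition 4

The requirement $\lambda_j>0$ does not depend on $x_j$. If $\psi_j=1$, node $j$ is already at its peak. Otherwise $\xi_j=1$, and a profitable deviation to $\xi_j'\le1$ must raise its receipts. By (SE1), the new fill rates then satisfy $\psi'_j>\psi_j$.

Let $S=\{k:\psi'_k>\psi_k\}$, which contains $j$. No signed term of (2) falls under the deviation. By Lemma 1, $S$ has a market node or an outgoing link, so some term rises strictly. Thus $\Delta_S>0$ after the deviation. But (SE1) implies $e_k\le0$ for all $k$, a contradiction. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 5(a)

All iterates are states, and the sweep (1) satisfies $\psi_j^{n+1}\lambda_j^n=\xi_j^{n+1}\mu_j^n$. Hence

$$e_j^n=\lambda_j^n(\psi_j^n-\psi_j^{n+1})+\mu_j^n(\xi_j^{n+1}-\xi_j^n).\tag{6}$$

Both terms are nonnegative in the rising iteration and nonpositive in the falling one. By (2), $\sum_je_j^n=\sum_j(\alpha_j\psi_j^n-\beta_j\xi_j^n)$, and this expression vanishes at the limit. Monotonicity now gives $E_n=\sum_j|e_j^n|$, and it shows that $E_n$ is nonincreasing.

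We have $\mu_j^m\le C_j$ and $\lambda_j^m\le\lambda_j(C)$, and $\sum_j(C_j+\lambda_j(C))\le W$. Summing (6) over $m\ge n$ gives

$$T_n:=\sum_{m\ge n}E_m\le\sum_j\big(\lambda_j(C)|\psi_j^n-\psi_j^*|+C_j|\xi_j^n-\xi_j^*|\big)\le W\min\{1,\|y^n-y^*\|_\infty\}.\tag{7}$$

In particular, $(n+1)E_n\le T_0\le W$.

For sharpness, take Example 1 with $\delta=1/(n+1)$, so that $W\le10$. For $m\le n$, induction gives $x_2^m=(1+\delta)^{\lfloor m/2\rfloor+1}<3$. Thus $\psi_2^n=1$ and $x_1^n=1$, and so $E_n=\delta$. ∎

### C.2 Proof of Theorem 5(b)

Take $R=\{y^*>0\}$ for the rising iteration and $R=\{y^*\ge0\}$ for the falling one. Then $y^n\in B_R$ for all large $n$. By Theorem 3(a), $R$ has no trap, so $M(y^*)$ is invertible.

By (4), there is a constant $c>1/W$ with $\|y^n-y^*\|_\infty\le cE_n$ for large $n$. Then (7) gives $T_n\le cW(T_n-T_{n+1})$. So $T_n$ decreases geometrically, and so do $E_n$ and $\|y^n-y^*\|_\infty$. ∎

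Part (c) is proved in Appendix D.4.

## Appendix D. Proofs for Section 5

### D.1 Correctness of Algorithm 1

Let $z(R)$ be the greatest state with $e(y)\ge0$ and $y_j\le0$ for all $j\notin R$. It exists because the set of such states is compact, contains $-\mathbf 1$, and is closed under maxima. It is nondecreasing in $R$.

If $e_j(z(R))>0$, then $z_j(R)$ is at its upper bound. Since $y_j=1$ gives $e_j\le0$, this means that $j\notin R$ and $z_j(R)=0$. A node enters $R$ only when its current coordinate is nonnegative. Hence $z(R)\in B_R$ at every call.

*The procedure returns $z=z(R)$.* Let $V$ be the complement of $A$. We show by induction that $V$ contains no trap and that line 2 has a solution $y\ge z$. The solution is then unique, by Lemma A.1(iv), (4) and the invertibility of $M_{VV}$.

Let $\tilde z$ be $z$ with its coordinates in $A$ raised to zero. Then $e_V(\tilde z)\ge0$.

Initially $V=R$. This set contains no trap, because every node reaches a market node. Lemma A.1(iii), applied between $\tilde z$ and the indicator vector of $R$, gives the solution.

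Now suppose that line 3 enlarges $V$ at a solution $y\ge z$. A trap $K$ in the enlarged set must contain a newly added node, so $\Delta_K(y)<0$. But Lemma A.1(i)–(ii) gives $\Delta_K(y)\ge\Delta_K(z)\ge0$. So there is no such trap. Lemma A.1(iii), applied between the new $\tilde z$ and $y$, gives the next solution.

On return $e(y)\ge0$, so $y\le z$, and therefore $y=z$.

*Line 4 finds $y^0$.* Let $S=\{j:z_j\ge y_j^0\}$. Lemma A.1(i) gives $\Delta_S(z)\le0$, so $e_j(z)=0$ on $S$. A node with $e_j(z)>0$ therefore has $y_j^0>z_j=0$. Thus $R\subseteq\{y^0>0\}$ throughout.

When line 4 stops, $z$ is an equilibrium. Hence

$$\{y^0>0\}\subseteq\{z>0\}\subseteq R\subseteq\{y^0>0\}.$$

So $\{z>0\}$ has no trap, and $z=y^0$ by Theorem 3(a).

*Line 5 follows the spirals.* Let $y$ be the current equilibrium and $R=\{y\ge0\}$. The traps of $R$ are disjoint, and following one spiral leaves the other traps intact. Following all of them gives an equilibrium $y'\in B_R$.

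We have $z(R)\ge y'$. By Lemma A.1(i) the deficits of $z(R)$ sum to at most zero, so $z(R)$ is an equilibrium. The set $S=\{j:y'_j<z_j(R)\}$ is closed in $G(\{y'\ge0\})$. It contains no node $j\notin R$ with $y'_j=0$, so it is also closed in $G(R)$. Every trap of $R$ contains such a node. Hence $S$ is empty and $z(R)=y'$.

The intermediate points $y^k$ are obtained by replacing the coordinates of $y$ by those of $y'$, one trap at a time.

Each repetition of line 4 or line 5 enlarges $R$, and each repetition of line 2 shrinks $A$. In total, line 2 is executed $O(N^2)$ times.

### D.2 Proof of Theorem 6(a)

It remains to implement line 2 and the sign tests. The first system in each call is linear and is solved exactly. Consider a later system, with solution $y^*$, and let $\bar y$ be the preceding solution.

Keep $y_A=0$, write $F=e^R_V$, and restrict all vectors and matrices to $V$. Then $F(y^*)=0$ and $F(\bar y)\le0$. Both points have $\eta\le\nu_j\le1$ for all $j$. We can write

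$$F(y-v)=F(y)+M(y)v+Q(v),$$

where $Q$ is a fixed homogeneous quadratic map. Unlabelled norms are maximum norms.

Let $D=\{y:\eta/2\le\nu_j\le2\text{ for all }j\}$. On $D$, all arc weights lie in $[\underline a\eta/2,\,2\bar a]$. By the matrix-tree theorem we can compute $\Gamma=2^{\mathrm{poly}(L)}$, with $\Gamma\ge4/\eta$, such that on $D$

$$\|M\|\le\Gamma,\qquad\|M^{-1}\|\le\Gamma,\qquad\|Q(v)\|\le\Gamma\|v\|^2.$$

Put $\varepsilon=\Gamma^{-4}$.

**Step 1: an entrywise bound.** Let $b>0$ and $d=M^{-1}b$. Let $M'$ have the form (3), with signed weights $|m'_{jk}|\le\delta m_{jk}$. We claim that

$$|M^{-1}M'v|\le2N\delta\,d\qquad\text{whenever }|v|\le d.\tag{8}$$

The matrix $M''=M'\operatorname{diag}(v_j/d_j)$ has the same form and satisfies the same bound. The vector $-M^{-1}M'v=-M^{-1}M''d$ is the derivative of $(M+sM'')^{-1}b$ at $s=0$. Each entry of $M^{-1}b$ is a ratio of two polynomials in the weights, with nonnegative coefficients and degree at most $N$. Each polynomial has logarithmic derivative at most $N\delta$ in absolute value. This proves (8).

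**Step 2: a damped step.** Start from a point $\hat y$ within $\varepsilon/(2\Gamma)$ of $\bar y$, obtained when the preceding system was solved. Define $b(y)=\varepsilon\mathbf 1-F(y)$. Then $\varepsilon/2\le b_j(\hat y)\le3\Gamma$ for all $j$.

We maintain the conditions $y\in D$, $y\le\hat y$ and $b(y)>0$. By (4) and $M^{-1}\ge0$, they imply $y^*-y\le\Gamma\varepsilon\mathbf 1$. Together with $y\le\hat y$, this gives

$$3\eta/4\le\nu_j\le5/4\quad\text{for all }j.\tag{9}$$

At the current point, put $M=M(y)$, $b=b(y)$, $d=M^{-1}b>0$ and

$$\theta=\min\Big\{\frac12,\ \min_j\frac{\nu_j}{16Nd_j}\Big\},\qquad\Phi(v)=\theta d-M^{-1}Q(v).$$

Consider the box $|v|\le2\theta d$. Passing from $y$ to $y-v$ changes each $\nu_j$, and hence each arc weight, by a relative amount of at most $1/(8N)$. By (9), $y-v\in D$.

Since $DQ(v)=M(y-v)-M$, inequality (8) shows that $\Phi$ has Lipschitz constant $1/4$ on the box in the norm $\|v\|_d=\max_j|v_j|/d_j$. As $\Phi(0)=\theta d$, the map $\Phi$ sends the box into $[\theta d/2,\,3\theta d/2]$.

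Let $v=\Phi^m(0)$ with $m\ge1$. Then $\|v-\Phi(v)\|_d\le4^{-m}\theta$, and

$$b(y-v)=(1-\theta)b-M(v-\Phi(v)).$$

The last term has norm at most $4^{-m}\theta\Gamma^2\|b\|$. Choose the least $m\ge1$ with $4^{-m}\Gamma^2\|b\|\le\frac12\min_jb_j$. Then

$$b/4\le b(y-v)\le(1-\theta/2)\,b.\tag{10}$$

Replace $y$ by $y-v$. The three conditions are preserved.

**Step 3: the number of damped steps.** Stop when $b\le\varepsilon\mathbf 1$. By (10), there are $O(\log\Gamma)$ steps with $\theta=1/2$.

A step with $\theta<1/2$ changes some $\nu_j$ by at least $\nu_j/(32N)$. Each $\nu_j$ moves in one direction only and stays in $[\eta/2,2]$. So there are $O(N^2\log(4/\eta))$ such steps.

The total number of steps is thus $\mathrm{poly}(L)$. By (10), $\min_jb_j\ge2^{-\mathrm{poly}(L)}$ throughout, so $m=\mathrm{poly}(L)$ in every step. At the end $\|F(y)\|\le\varepsilon$, and (4) gives $\|y-y^*\|\le\Gamma^{-3}$.

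**Step 4: Newton steps.** The update $y^+=y+M(y)^{-1}F(y)$ satisfies

$$y^+-y^*=-M(y)^{-1}Q(y-y^*).$$

Hence $\Gamma^2\|y^+-y^*\|\le(\Gamma^2\|y-y^*\|)^2$. The iterates stay in $D$, and after $k$ steps the error is at most $2^{-2^k}$.

**Step 5: exact signs.** We use the following consequence of quantifier elimination (Basu, Pollack and Roy 2006, Theorem 14.16). Suppose a real number is the only solution of an existential formula with $n$ quantified variables, whose polynomials have degree at most two and integer coefficients of $\tau$ bits. Then it is a root of a nonzero integer polynomial with coefficients of $\tau2^{O(n)}$ bits. In particular, it is zero or has absolute value at least $2^{-\tau2^{O(n)}}$.

The point $y^*$ is the only solution of line 2 in $B_R$. So this bound applies to $y_j^*$, $e_j(y^*)$ and $\lambda_j(y^*)-C_j$. Each of them is zero or has absolute value at least $2^{-2^{\mathrm{poly}(L)}}$. Repeated squaring produces this threshold, and $\mathrm{poly}(L)$ Newton steps then determine all the signs.

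Finally, rationing and being unhedged are monotone properties of the state. Each holds in every equilibrium exactly when it holds at $y^0$, and in some equilibrium exactly when it holds at $y^r$. ∎

### D.3 Proof of Theorem 6(b)–(c)

**Step 1: programs.** Let $g(t)=\sqrt{1+t}-1$. A *program* is a sequence $w_1=1/4,w_2,\dots,w_m$ in $[-1/4,1/4]$ such that, for $k\ge2$,

$$w_k=t_k\ \text{ or }\ w_k=g(t_k),\qquad t_k=-\sum_{l<k}c_{kl}w_l.$$

The coefficients $c_{kl}$ are nonnegative rationals, not all zero for any given $k$. Negation is one gate, so linear combinations with arbitrary signs are available.

A constant number of gates computes $h(t)=4t-8g(t)=4g(t)^2$. For $|t|\le1/4$ we have $|g(t)|\le0.6|t|$, and so

$$|h(t)-t^2|=|g(t)|^3\,(4+g(t))\le|t|^3.$$

Also $0<h(t)\le t^2$ for $0<t\le1/4$. Applying $h$ to $1/4$ a total of $k$ times therefore gives a number in $(0,2^{-2^{k+1}}]$, using $O(k)$ gates. The operation $u*v=\frac14\big(h(u+v)-h(u-v)\big)$ satisfies

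$$|u*v-uv|\le\tfrac12(|u|+|v|)^3\qquad\text{when }|u|+|v|\le1/4.$$

**Step 2: simulating a circuit.** Let a straight-line program compute the integers $X_0=1,X_1,\dots,X_n$. Replacing its output $X$ by $2X-1$, we may assume that $X_n\ne0$. All values have absolute value at most $B=2^{2^n}$. By Step 1, $O(n)$ gates produce a number $\epsilon$ with $0<\epsilon\le(8B)^{-n-3}$.

At stage $l$ we hold numbers $u_{l,i}$, for $i\le l$, that approximate $\epsilon^{2^l}X_i$. Start with $u_{0,0}=\epsilon$. For $i\le l$, set $u_{l+1,i}=u_{l,i}*u_{l,0}$. Set $u_{l+1,l+1}=u_{l,i}*u_{l,j}$ if $X_{l+1}=X_iX_j$, and $u_{l+1,l+1}=(u_{l,i}\pm u_{l,j})*u_{l,0}$ if $X_{l+1}=X_i\pm X_j$.

Let $\delta_l=\max_i|u_{l,i}/\epsilon^{2^l}-X_i|$, so that $\delta_0=0$. Suppose $\delta_l\le1$. After division by $\epsilon^{2^l}$, each factor is within $2\delta_l$ of its intended value and has absolute value at most $3B$. Hence

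$$\delta_{l+1}\le8B\delta_l+108B^3\epsilon.$$

By induction, $\delta_l\le108B^3(8B)^n\epsilon<1$ for all $l\le n$, and all gate values lie in $[-1/4,1/4]$. We obtain a program with $O(n^2)$ gates whose last value $w_m=u_{n,n}$ is nonzero and has the sign of $X_n$.

**Step 3: the network.** Let $\kappa_k=1$ if gate $k$ applies $g$, and $\kappa_k=0$ otherwise. Put

$$c_k=\sum_lc_{kl},\qquad\omega_k=\Big(2+\sum_lc_l\Big)^{m+1-k},\qquad\sigma_1=\tfrac34,\qquad\sigma_k=\tfrac12+\tfrac{\kappa_k}4+\tfrac{c_k}2\ \ (k\ge2).$$

Create nodes $\mathsf s_k,\mathsf r_k$ for $k\ge1$, nodes $\mathsf u_k,\mathsf v_k$ for $k\ge2$, and three output nodes $\mathsf o,\mathsf u,\mathsf r$. The data are as follows, with unlisted entries zero.

- $\beta(\mathsf s_k)=\alpha(\mathsf r_k)=\omega_k\sigma_k$ and $a(\mathsf s_k,\mathsf r_k)=\kappa_k\omega_k$.
- $\alpha(\mathsf s_k)=\beta(\mathsf r_k)=\omega_k-\sum_{l>k}\omega_lc_{lk}$, except that $\beta(\mathsf r_m)=\omega_m-1$. These numbers are positive.
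- $a(\mathsf s_k,\mathsf u_k)=a(\mathsf v_k,\mathsf r_k)=4\omega_kc_k$.
- $a(\mathsf u_k,\mathsf r_l)=a(\mathsf s_l,\mathsf v_k)=\omega_kc_{kl}$ for $l<k$.
- $\beta(\mathsf o)=3/2$, $a(\mathsf o,\mathsf u)=4$, $a(\mathsf u,\mathsf r_m)=1$, $a(\mathsf o,\mathsf r)=2$ and $\alpha(\mathsf r)=1$.

The three tiers are $\{\mathsf s_k,\mathsf o\}$, $\{\mathsf u_k,\mathsf v_k,\mathsf u\}$ and $\{\mathsf r_k,\mathsf r\}$. Assumption 1 holds by Lemma 1.

**Step 4: the equilibrium.** Put $\zeta_k=\frac12+w_k\in[\frac14,\frac34]$ and set

$$\psi(\mathsf s_k)=\xi(\mathsf r_k)=\zeta_k,\qquad\xi(\mathsf u_k)=\psi(\mathsf v_k)=\frac{\sum_lc_{kl}\zeta_l}{4c_k\zeta_k}\le\frac34.$$

At the output nodes, set

$$\begin{aligned}w_m<0:&\quad\xi_{\mathsf o}=1+\tfrac23w_m,\quad\xi_{\mathsf r}=\tfrac12,\quad\xi_{\mathsf u}=\tfrac14\zeta_m;\\ w_m>0:&\quad\psi_{\mathsf o}=\tfrac12(1-w_m),\quad\psi_{\mathsf r}=1-w_m,\quad\xi_{\mathsf u}=\frac{\zeta_m}{2(1-w_m)}\le\tfrac12.\end{aligned}$$

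All remaining values of $\xi$ and $\psi$ equal one. Substitution shows that the nodes $\mathsf u_k,\mathsf v_k,\mathsf o,\mathsf u,\mathsf r$ have zero deficit. For $k\ge2$, the deliveries of $\mathsf s_k$ and the receipts of $\mathsf r_k$ both equal

$$\omega_k\Big(\zeta_k+\kappa_k\zeta_k^2+\sum_lc_{kl}\zeta_l\Big)=\omega_k\big(\sigma_k+(1+\kappa_k)w_k+\kappa_kw_k^2-t_k\big)=\omega_k\sigma_k.$$

The last equality uses $2g(t)+g(t)^2=t$. For $k=1$, both equal $\omega_1\zeta_1=\omega_1\sigma_1$. So this state is an equilibrium.

No coordinate of the state is zero. In $G(\{y>0\})$, each $\mathsf s_k$ and $\mathsf r_k$ has an arc to the exit. There are also arcs $\mathsf u_k\to\mathsf s_k$, $\mathsf v_k\to\mathsf r_k$ and $\mathsf u\to\mathsf o$. Finally, $\mathsf r\to\mathsf o\to\text{exit}$ if $w_m<0$, and $\mathsf o\to\mathsf r\to\text{exit}$ if $w_m>0$. By Theorem 3(a), the equilibrium is unique. It has $\psi_{\mathsf o}<1/2$ if $X_n>0$, and $\psi_{\mathsf o}=1$ otherwise.

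Under truthful ordering,

$$\frac{q(\mathsf r_m)}{C(\mathsf r_m)}\le\frac{\sigma_m}{1+\kappa_m+4c_m}\le\frac12.$$

Hence $q_{\mathsf u}\le1/2$ and $\lambda_{\mathsf o}(q)\le3/2=C_{\mathsf o}$, so $\mathsf o\notin U$. This proves (b).

A decision problem that is solvable with polynomially many unit-cost arithmetic operations and rational constants lies in $\mathrm P^{\mathrm{PosSLP}}$ (Allender et al. 2009). Together with (a) and (b), this proves (c). ∎

### D.4 Proof of Theorem 5(c)

Apply Step 3 above to the program that applies $h$ to $1/4$ a total of $k$ times. The network has $O(k)$ nodes and data of $O(k\log k)$ bits each. Its output satisfies $0<w_m\le2^{-2^{k+1}}$, so $\psi_{\mathsf o}<1/2$ in the unique equilibrium.

Along the rising iteration, $\xi^n(\mathsf r_m)\le\zeta_m$, $\xi_{\mathsf r}^n\ge1/2$ and $e^n\ge0$. We claim that $\psi^n_{\mathsf o}-\psi^{n+1}_{\mathsf o}\le w_m$ for every $n$.

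Suppose first that $\psi_{\mathsf o}^n=1$. Then $\mathsf o$ has not yet rationed, so $\xi^n_{\mathsf r}=1/2$ and $\xi^n_{\mathsf u}\le\zeta_m/4$. Hence $\lambda^n_{\mathsf o}\le\frac32+w_m$, and $\psi^{n+1}_{\mathsf o}\ge1-w_m$.

Suppose instead that $\psi_{\mathsf o}^n<1$. Then $\xi_{\mathsf o}^n=1$, and (2) for the set $\{\mathsf o,\mathsf u,\mathsf r\}$ gives

$$e^n_{\mathsf o}\le\psi^n_{\mathsf r}+\psi^n_{\mathsf u}\,\xi^n(\mathsf r_m)-\tfrac32\le w_m.$$

Since $\lambda_{\mathsf o}^n\ge2\xi^n_{\mathsf r}\ge1$, the claim follows from (6).

Therefore $\psi_{\mathsf o}^n\ge1-nw_m\ge3/4$ for all $n\le2^{2^k}$. ∎
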